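# When Clients Care About Their Own Loss, Strategy-Proof Asynchronous Nonconvex Federated Learning Needs Exponentially Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous server does not wait for every client, so a client can change the trained model by slowing down. FedStaleWeight is designed to make such throttling unprofitable when a client's utility is its share of the aggregation weight. We ask whether this can be done when a client wants low loss on its own data. For smooth nonconvex losses, one shared model and no payments, we prove that the worst-case cost is exponential.

Let $\kappa=L\Delta/\varepsilon$ be the usual iteration complexity of gradient descent. Suppose that $\kappa$ exceeds an absolute constant and that squared gradient norms up to $L\Delta$ are allowed. Consider any randomized protocol for $n\ge4$ clients that tolerates **one** silent client and finds an $\varepsilon$-stationary point in $\mathbb R^d$ from noisy gradients. If throttling never gains a client more than a $1/(20n)$ fraction of its loss range, the protocol needs $\Omega((c\kappa)^{d/2})$ gradients. Without the incentive constraint, the cost is polynomial and independent of $d$. The exponent is tight: a deadline-based algorithm meets these requirements with $(C\kappa)^{d/2}$ gradients, up to a polynomial factor.

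We also prove exponential lower bounds for exact gradients, and for exactly strategy-proof fixed-horizon buffered methods with arbitrarily similar clients. For explicitly given losses, no polynomial-time protocol exists unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 1 Introduction

### 1.1 Motivation and Background

Asynchronous federated learning (AFL) favors clients that report often. Giving more weight to slow clients corrects this, but it may reward a fast client for pretending to be slow. Ma, Tu, Chen and Reddi [1] therefore treat aggregation as a mechanism design problem. They seek a method that is fair, gives no incentive to throttle, and converges on smooth nonconvex objectives.

Their incentive analysis concerns a client's *influence*, the product of its update frequency and its weight. Influence is meant to stand in for the client's accuracy. The substitution is justified if training returns a global minimizer of the weighted loss, because raising a client's weight then cannot raise its loss. Nonconvex training only promises a stationary point. By holding back, a client may send the model to a different basin that suits it better.

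This leaves open the question behind their work. Can any efficient AFL method, with any weights, buffers or memory, make full speed each client's best choice as measured by its actual loss?

### 1.2 Our Contribution

We show that the answer is no, and we determine the exponent of the cost. Throughout, the server outputs one model and makes no payments. Clients answer honestly and control only their speed.

1. **A lower bound for all protocols (Theorem 1).** With noisy gradients and $n\ge4$, strategy-proofness and tolerance of one straggler require $\Omega((c\kappa_0)^{d/2})$ queries. Here $\kappa_0=\min\{L\Delta,G\}/\varepsilon\ge1/c$, and $G$ bounds squared gradient norms. With exact values and gradients, one straggler still forces $\exp(\Omega(\min\{d,\sqrt{\kappa_0}\}))$ queries.
2. **An algorithm with the same exponent (Theorem 2).** FedTiltSearch tolerates $n/2$ stragglers and gives equal weight to every client that meets a deadline. It is exactly strategy-proof with an exact oracle and approximately so with a noisy one. For $G\ge L\Delta$, it matches the noisy lower bound up to $C^d$ and a polynomial factor.
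3. **A stronger bound for buffered methods (Theorem 3).** Fixed-horizon methods such as FedStaleWeight need on the order of $(\kappa/8)^d$ queries or more to be both accurate and exactly strategy-proof. This holds for $G\ge4\varepsilon$ under any positive bound on heterogeneity.
4. **Hardness without an oracle (Theorem 4).** Even with full descriptions of the responding clients' losses, no polynomial-time protocol for three clients meets the requirements unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The obstruction involves two groups of clients. The first group steers training to a point $a$, but its loss has a narrow, deep well at another point $b$. The second group steers training to $b$ and has a well at $a$. If either group withdraws, an efficient algorithm misses the remaining group's well and lands in the absent group's well. When both take part, no model lies in both wells, so some client would rather withdraw.

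This argument needs many stragglers. To make one suffice, we pair a client with an opponent whose loss is a small negative multiple of its own. Their two incentive constraints let us remove a whole group, one client at a time, with at most one client silent in any run.

## 2 Related Work

**Asynchronous FL.**

- *FedBuff and FedStaleWeight:* Nguyen et al. [2] introduce buffered aggregation. Ma et al. [1] add staleness weights and the throttling model that we use. Our results concern loss, so they do not contradict statements about influence.
- *Methods for heterogeneous speeds:* Malenia SGD [3], Ringleader ASGD [4] and Rescaled ASGD [5] converge for the equally weighted nonconvex objective. They take the speeds as given.

**Incentives in FL.**

- *Contribution and defection:* Karimireddy et al. [6] reward data contributions with model accuracy. Han et al. [7] prevent satisfied clients from leaving, for convex losses with a common minimizer.
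- *Misreporting:* The mechanisms in [8, 9, 10] use payments to discourage false gradients or false reports of data.

**Social choice and mechanism design.**

- *Participation:* Benefiting from abstention is the no-show paradox [11]. Sanver and Zwicker [12] relate it to reversing one's preferences, and Lemma 1(b) is a cardinal version of their observation.
- *Welfare maximization:* The closest result to ours is by Brandl, Brandt and Hofbauer [13]. They show that welfare maximization implies participation. They prove a converse for group participation and variable populations, assuming invariance under replication and further axioms. Our lower bounds fix the population, use individual deviations and need none of these axioms.
- *Hardness of truthfulness:* Truthfulness is known to conflict with efficient approximation in public projects and auctions [14, 15, 16]. There an agent can misreport its whole valuation, while our clients can only slow down.

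We credit the other tools where we use them.

## 3 Preliminaries

### 3.1 Asynchronous FL Setting

Client $i\in[n]$ has a loss $F_i:\mathbb R^d\to\mathbb R$. For nonempty $S\subseteq[n]$, let
$$f_S=\frac1{|S|}\sum_{i\in S}F_i .$$
The smoothness $L$, squared gradient bound $G$, initial gap $\Delta$ and noise variance $\sigma_\ell^2$ are specified in Section 5. A point $x$ is *$\varepsilon$-stationary* for $f$ if $\|\nabla f(x)\|^2\le\varepsilon$.

A query to client $i$ at $x$ returns a stochastic gradient $g_i(x)$ under the *noisy oracle*. It returns $(F_i(x),\nabla F_i(x))$ under the *exact oracle*.

As in [1], a client of true speed $r_i$ may run at any speed $\tilde r_i\in[0,r_i]$. It then takes time $1/\tilde r_i$ per query. A client of speed zero is *silent*.

A *protocol* is any randomized procedure that issues queries adaptively and outputs one model $\hat x$. It may use identities, a clock, and unlimited memory and computation. Local training steps count as queries.

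**Definition 1.** A protocol is *$(k,\varepsilon)$-accurate with cost $Q$* if the following holds for all admissible losses and oracles. Suppose a set $S$ of at least $n-k$ clients runs at speed 1 and the rest are silent. Then the protocol halts almost surely, receives at most $Q$ answers in expectation, and outputs an $\varepsilon$-stationary point of $f_S$ with probability at least $2/3$.

Accuracy is required only when the responding clients have equal speeds. Our lower bounds therefore also cover methods that are unfair to slow clients.

### 3.2 Defining Strategy-Proofness Through Loss

Write $\operatorname{osc}F=\sup F-\inf F$.

**Definition 2.** A protocol is *$\gamma$-strategy-proof* if, for all admissible losses and oracles, all speeds, and every client $i$,
$$\mathbb E F_i(\hat x)\le \mathbb E F_i(\hat x')+\gamma\min\{\Delta,\operatorname{osc}F_i\}.$$
Here $\hat x$ is the output when $i$ runs at full speed, and $\hat x'$ is the output when $i$ alone slows down. The condition is imposed only when both runs halt almost surely. The case $\gamma=0$ is *exact* strategy-proofness.

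The relevant scale for $\gamma$ is $1/n$. To see this, suppose SGD sends each of $N$ queries to a random member of the set $S$ of clients that meet a deadline. Throttling then gains client $i$ at most $(N/|S|)\operatorname{osc}F_i$, simply because it is rarely consulted.

## 4 Algorithm

### 4.1 Minimizing over a Fixed Range

A rule that minimizes the participants' total loss over a fixed set rewards participation [13]. This is the maximal-in-range idea of [17]. We take the set to be a lattice and add a regularizer that keeps the minimizer in a bounded region.

Exhaustive search of that region would take about $(C\kappa)^d$ evaluations. We halve the exponent by adding a random linear tilt, as in follow-the-perturbed-leader [18], and searching from coarse to fine, as in [19].

Let $\eta=\sqrt\varepsilon/10$. For $\|z\|\le\eta$ and $S\subseteq[n]$, define
$$\Phi_S(x)=\frac1n\sum_{i\in S}\big(F_i(x)-F_i(0)\big)+2\eta\sqrt{(2\eta/L)^2+\|x\|^2}-\langle z,x\rangle. \tag{1}$$

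Let $J=\lceil\log_2(10\sqrt\kappa)\rceil$. For $0\le j\le J$, put
$$h_j=2^{J-j}\eta/L,\qquad \Lambda_j=(2h_j/\sqrt d)\,\mathbb Z^d .$$
Every point of $\mathbb R^d$ is within $h_j$ of $\Lambda_j$.

### 4.2 FedTiltSearch

> **Algorithm 1: `FedTiltSearch-server`**
>
> **Input:** $L,\Delta,\varepsilon$ and a per-query deadline $\tau\ge1$.
>
> 1. Draw $z$ uniformly from the ball of radius $\eta$. Set $S=[n]$.
> 2. Set $A_0=\{x\in\Lambda_0:\|x\|\le2\Delta/\eta+h_0\}$.
> 3. For $j=0,\dots,J$:
>    - Query the clients in $S$ to obtain an estimate $\hat\Phi(x)$ of $\Phi_S(x)$ for each $x\in A_j$.
>    - Keep $K_j=\{x\in A_j:\hat\Phi(x)\le\min_{A_j}\hat\Phi+6Lh_j^2\}$.
>    - If $j<J$, set $A_{j+1}=\{y\in\Lambda_{j+1}:\operatorname{dist}(y,K_j)\le2h_j\}$.
> 4. **Output** a minimizer of $\hat\Phi$ on $A_J$.
>
> Clients receive one query at a time. Whenever some clients take longer than $\tau$, remove them from $S$ and return to step 2 with the same $z$.

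With the exact oracle, $\hat\Phi=\Phi_S$. Appendix B.3 specifies the estimates and a cap on $|A_j|$ for the noisy oracle.

## 5 Theoretical Results

**Notation.** We write $\kappa=L\Delta/\varepsilon$ and $\kappa_0=\min\{L\Delta,G\}/\varepsilon$. The letters $c,C$ denote positive absolute constants. For a probability law $\mu$, let $\langle F,\mu\rangle=\int F\,d\mu$.

Losses and oracles are *admissible* if they satisfy the following assumptions for every client.

**Assumption 1** (Smoothness). $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded gradient). $\|\nabla F_i(x)\|^2\le G$ for all $x$.

**Assumption 3** (Bounded initial gap). $F_i(0)-\inf F_i\le\Delta$.

**Assumption 4** (Noisy oracle). Each answer uses fresh randomness, with $\mathbb Eg_i(x)=\nabla F_i(x)$ and $\mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma_\ell^2$.

Assumption 2 also bounds the variance of the gradients across clients by $G$. Without incentive constraints, SGD on randomly chosen responding clients has cost $O(\kappa(1+(G+\sigma_\ell^2)/\varepsilon))$ for $\kappa\ge1$ [20], plus $n$ queries to learn who responds.

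**Theorem 1 (Lower bound).** *Suppose a protocol is $(k,\varepsilon)$-accurate with cost $Q$, where $1\le k<n$, and is $\gamma$-strategy-proof with $\gamma\le1/(20n)$.*

*(i) With the noisy oracle, if $\sigma_\ell>0$, $n\ge4$ and $c\kappa_0\ge1$, then*
$$Q\ge\tfrac1{24}(c\kappa_0)^{d/2}.$$

*(ii) With the exact oracle, if $n\ge3$ and $c\kappa_0k^2/n^2\ge1$, then*
$$Q\ge\tfrac1{24}\big(c\kappa_0k^2/n^2\big)^{d/2}.$$

*(iii) With the exact oracle, for every $n\ge3$,*
$$Q+1\ge c\exp\big(c\min\{d,\sqrt{\kappa_0}\}\big).$$

Parts (i) and (iii) need only $k=1$. They use the incentive constraint only when all $n$ clients have the same speed and one of them considers going silent.

**Theorem 2 (Upper bound).** *Let $\kappa\ge1$ and $k\le n/2$. Algorithm 1 is $(k,\varepsilon)$-accurate, with the following guarantees.*

*(i) With the exact oracle, it is exactly strategy-proof and has cost at most $n(C\kappa)^{d/2}\log(2\kappa)$.*

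*(ii) With the noisy oracle and any $\gamma\in(0,1]$, it can be made $\gamma$-strategy-proof with cost at most*
$$n(C\kappa)^{d/2}\cdot\operatorname{poly}\big(d,\ \kappa,\ (G+\sigma_\ell^2)/\varepsilon,\ 1/\gamma\big).$$
*The degree of the polynomial is an absolute constant.*

For $G\ge L\Delta$, the exponent $d/2$ is therefore tight in two regimes. With noise and $\gamma=1/(20n)$, it is tight up to an additive constant for every $1\le k\le n/2$. With the exact oracle and $k=\lfloor n/2\rfloor$, the bounds agree up to a factor $C^dn\log(2\kappa)$, even for $\gamma=0$.

Buffered methods face a stronger obstruction. Fix either the exact oracle or a fixed additive noise law. Say that a protocol *follows its fastest client* if there are a ratio $\Gamma>1$ and a map $F\mapsto\nu(F)$ with this property: whenever client $i$ is at least $\Gamma$ times faster than every other client, the output has law $\nu(F_i)$.

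The loop in [1, Algorithms 1 and 2] has this property. It treats clients symmetrically, reads no clock, and stops after a fixed number $M$ of updates. One can take $\Gamma=M+1$.

**Theorem 3 (Nearly identical clients).** *Let $n\ge2$, $G\ge4\varepsilon$ and $\sigma_g>0$. Suppose a protocol follows its fastest client and uses at most $Q$ queries in expectation in those runs. Suppose each $\nu(F)$ has finite mean and is $\varepsilon$-stationary for $F$ with probability at least $2/3$. Assume that the protocol is exactly strategy-proof on all admissible profiles satisfying*
$$\sup_{x,i,j}\|\nabla F_i(x)-\nabla F_j(x)\|\le\sigma_g .$$
*Then $\langle F,\nu(F)\rangle\le\langle F,\nu(F')\rangle$ for all admissible $F,F'$, and $Q+1\ge\frac23(\kappa/8)^d$.*

Revealing the losses to the server does not remove the difficulty.

**Theorem 4 (Explicit losses).** *Let $n=3$. Give the server, for each responding client, a program that evaluates its loss and gradient to any precision in polynomial time. Suppose a randomized protocol runs in time polynomial in $d$, $\kappa$ and the input length, is $(1,\varepsilon)$-accurate, and is $\frac1{60}$-strategy-proof. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

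Convex losses behave differently.

**Proposition 5 (Convex losses).** *Let $\kappa\ge1$, $k\le n/2$ and $\gamma\in(0,1]$. For convex admissible losses and the noisy oracle, there is a $(k,\varepsilon)$-accurate, $\gamma$-strategy-proof protocol with cost*
$$O\big(n\,(1+(G+\sigma_\ell^2)/\varepsilon)\,(\kappa+n/\gamma)^2\big).$$

The proofs are in Appendices A–D.

## 6 Discussion

Reweighting can control each client's influence. On general smooth nonconvex losses, however, no efficient and accurate method that tolerates a straggler can ensure that this influence benefits the client. An efficient positive result must change the model. It could assume more structure in the losses, allow payments or personalized models, require incentives only on average over a prior, or wait for every client.

Our lower bounds are worst-case statements. We report no experiments and make no claim about how often throttling pays on real data. Algorithm 1 serves to identify the exponent, and it runs at the pace of the slowest client that meets the deadline.

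Two questions remain open. With noisy gradients, our upper bound requires $\gamma>0$. With exact gradients and a single straggler among many clients, our upper and lower bounds do not match.

# Appendix

## A Proof of Theorem 1

### A.1 Exchanging Clients

Let $P$ be a multiset of between $n-k$ and $n$ admissible losses. Assign its members to distinct clients uniformly at random. Run those clients at speed 1, leave the rest silent, and call the output law $\mu(P)$. The accuracy and cost guarantees survive this averaging.

We write $P\oplus F$ for $P$ with a copy of $F$ added. For the noisy oracle, we use additive $N(0,\sigma_\ell^2I/d)$ noise.

**Lemma 1.** *Let $F$ be admissible with $\operatorname{osc}F\le\Delta$.*

*(a) If $n-k\le|P|<n$, then*
$$\langle F,\mu(P\oplus F)\rangle\le\langle F,\mu(P)\rangle+\gamma\operatorname{osc}F.$$

*(b) If $|P|=n-2$ and $0<t\le1$, then*
$$\langle F,\mu(P\oplus F)\rangle\le\langle F,\mu(P\oplus(-tF))\rangle+2\gamma\operatorname{osc}F .$$

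*(c) With the noisy oracle and $\sigma_\ell>0$, part (b) also holds for $t=0$.*

*Proof.* Part (a) is Definition 2 averaged over assignments.

For (b), note that $-tF$ is admissible. Let $\pi=\mu(P\oplus F\oplus(-tF))$. Part (a) for the client holding $F$ gives
$$\langle F,\pi\rangle\le\langle F,\mu(P\oplus(-tF))\rangle+\gamma\operatorname{osc}F.$$
Part (a) for the client holding $-tF$, divided by $t$, gives
$$\langle F,\mu(P\oplus F)\rangle\le\langle F,\pi\rangle+\gamma\operatorname{osc}F.$$
Adding these proves (b).

For (c), apply the chain rule for KL divergence. The divergence of the transcript under $P\oplus0$ relative to the transcript under $P\oplus(-tF)$ is at most $Qt^2Gd/(2\sigma_\ell^2)$. By Pinsker's inequality, $\mu(P\oplus(-tF))\to\mu(P\oplus0)$ in total variation as $t\downarrow0$. Since $F$ is bounded, we can pass to the limit in (b). ∎

**Rescaling.** Consider a family of $B$-smooth functions with $\|\nabla F\|^2\le B$ and $F(0)-\inf F\le26$. Put
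$$\lambda=\min\{\Delta,G/L\}/26,\qquad \zeta^2=\lambda B/L.$$
The functions $\lambda F(\cdot/\zeta)$ are admissible, and an oscillation of at most 26 becomes at most $\Delta$. Squared gradient norms are multiplied by $\lambda L/B$, and the inequalities of Lemma 1 are unchanged. We may therefore work with the unscaled functions, for which accuracy means
$$\|\nabla f_S(\hat x)\|^2\le26B/\kappa_0\quad\text{with probability at least }2/3. \tag{2}$$

### A.2 Steering Functions and Wells

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$, equals 0 on $[1,\infty)$, and has $|\psi'|\le2$. A piecewise quintic suffices. For $\rho>0$, define the *well*
$$W_b(x)=\psi\big(\|x-b\|/\rho-1\big).$$
It equals 1 when $\|x-b\|\le\rho$. It and its gradient vanish when $\|x-b\|\ge2\rho$. Hiding such a well is the classical device for lower bounds in global optimization [21].

For $\rho\le1/8$ and $\|a\|\le1$, define
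$$H(x)=\sqrt{\rho^2+\|x\|^2},\qquad \chi(x)=\psi\Big(\frac{\|x\|-2}4\Big),\qquad V_a(x)=H(x-\chi(x)a)-H(x).$$
Since $H$ is 1-Lipschitz, $|V_a|\le1$.

**Lemma 2.** *If $\|x-a\|\ge\rho$, then $\|\nabla(H+V_a)(x)\|^2\ge1/8$.*

*Proof.* Put $y=x-\chi(x)a$. If $\|x\|\le2$, then $y=x-a$. Otherwise $\|y\|\ge1$. In both cases $\|y\|\ge\rho$, so $\|\nabla H(y)\|^2\ge1/2$. Moreover,
$$\nabla(H+V_a)(x)=\nabla H(y)-\langle a,\nabla H(y)\rangle\nabla\chi(x).$$
Since $\|\nabla\chi\|\le1/2$, this vector has norm at least $\|\nabla H(y)\|/2$. ∎

### A.3 Parts (i) and (ii)

Draw $a$ and $b$ independently and uniformly from the balls of radius $1/4$ centered at $e_1/2$ and $-e_1/2$. Define
$$X=V_a-24W_b,\qquad Y=V_b-24W_a .$$
Both have oscillation at most 26. The wells are disjoint because $\|a-b\|\ge1/2\ge4\rho$. Hence
$$X+Y\ge-26\quad\text{everywhere}. \tag{3}$$

The gradients of $H$ and $V_a$ are $O(1)$, and their Hessians are $O(1/\rho)$. For a well, the corresponding bounds are $O(1/\rho)$ and $O(1/\rho^2)$. The rescaling therefore applies with $B=C_0/\rho^2$ for an absolute constant $C_0$.

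Let $P^*$ consist of $m$ copies each of $H$, $X$ and $Y$, padded with zero functions. We define its size and two related profiles as follows.

- **For (i),** take $m=\lfloor(n-1)/3\rfloor$ and $|P^*|=n-1$. Obtain $P_Y$ by replacing every $X$ by zero, and $P_X$ by replacing every $Y$ by zero.
- **For (ii),** take $m=\min\{k,\lfloor n/3\rfloor\}$ and $|P^*|=n$. Obtain $P_Y$ by deleting every $X$, and $P_X$ by deleting every $Y$.

Put $\alpha=m/n$. Then $\alpha\ge1/6$ in (i), and $\alpha\ge k/(5n)$ in (ii). Choose
$$\rho^2=234\,C_0/(\alpha^2\kappa_0).$$
For small enough $c$, the hypotheses ensure $\rho\le1/8$. The threshold in (2) is now $\alpha^2/9$.

**Incentives.** Apply Lemma 1 a total of $m$ times, using part (c) for (i) and part (a) for (ii). The accumulated error is at most $52m\gamma<1$. Thus
$$\langle X,\mu(P^*)\rangle\le\langle X,\mu(P_Y)\rangle+1,\qquad \langle Y,\mu(P^*)\rangle\le\langle Y,\mu(P_X)\rangle+1. \tag{4}$$

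**Information.** Obtain $P_Y^0$ from $P_Y$ by replacing each $Y$ by $V_b$. This profile does not depend on $a$. Its average loss is $H+V_b$ times a factor of at least $\alpha$. By Lemma 2 and (2), its output lies within $\rho$ of $b$ with probability at least $2/3$.

Couple the runs on $P_Y^0$ and $P_Y$ using the same assignment, coins and noise. They agree unless the run on $P_Y^0$ receives an answer at a point within $2\rho$ of $a$. That run is independent of $a$, so this has probability at most
$$q=Q(8\rho)^d .$$
Since $X\le1-24W_b$, we obtain
$$\mathbb E_{a,b}\langle X,\mu(P_Y)\rangle\le1-24(2/3-q)=-15+24q.$$
The same bound holds for $\mathbb E_{a,b}\langle Y,\mu(P_X)\rangle$.

Combining these bounds with (3) and (4) gives $-26\le-28+48q$. Hence $Q\ge\frac1{24}(8\rho)^{-d}$. Substituting $\rho$ proves (i) and (ii). ∎

### A.4 Part (iii)

With exact answers, $-tX$ reveals $a$ however small $t$ is. We instead supply decoy clients for both signs of every coordinate. The secret $a$ determines only which decoys are exchanged.

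Let $1\le D\le d$ be an integer with $4D+2\le n$ and $D\le c'\sqrt{\kappa_0}$, where $c'$ is a small absolute constant. All functions depend only on the first $D$ coordinates, so we work in $\mathbb R^D$.

Draw $a,b$ independently and uniformly from $\{\pm D^{-1/2}\}^D$, and use wells with $\rho=1/4$. For any fixed vertex $a'$, Hoeffding's inequality gives
$$\Pr(\|a-a'\|<1)=\Pr(\langle a,a'\rangle>1/2)\le e^{-D/8}.$$
Any two vertices whose wells contain a common point are at distance less than 1. Therefore a fixed point lies in the well at $a$ with probability at most $e^{-D/8}$. The wells at $a$ and $b$ overlap with at most the same probability.

Fix an odd $C^2$ function $T$ with $0\le T'\le1$, where $T'=1$ on $[-2,2]$ and $T'=0$ outside $[-3,3]$. For $j\in[D]$ and $s=\pm1$, let
$$U_{j,s}(x)=-\frac{s}{3D}T(\sqrt D\,x_j),\qquad X_{j,s}=U_{j,s}-24W_b,\qquad Y_{j,s}=U_{j,s}-24W_a.$$
Then $|U_{j,s}|\le1/D$. Let $\tilde H$ be the Huber function with $\nabla\tilde H(x)=x/\max\{3,\|x\|\}$. The rescaling applies to these functions with $B=O(1)$.

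Put $m=\lfloor(n-1)/(4D+1)\rfloor\ge(n-1)/(10D)$. Start with $m$ copies of $\tilde H$ and $m$ copies of each decoy $-tX_{j,s}$ and $-tY_{j,s}$. Pad with zeros to size $n-1$. Here $t$ is a small constant times $1/D$, chosen so that the gradient norms of all decoys sum to at most $m/72$, with or without their well terms.

To *activate $X$*, replace every copy of $-tX_{j,s}$ with $s=\operatorname{sign}a_j$ by $X_{j,s}$, for all $j$. Activate $Y$ in the same way using $b$. Let $P_X$, $P_Y$ and $P^*$ be the profiles with only $X$, only $Y$, and both activated.

**Information.** Delete every $W_a$ term from $P_Y$. The resulting profile does not depend on $a$. Apart from the decoys, its gradients sum to $m$ times
$$\nabla\tilde H(x)-\tfrac13\big(b_jT'(\sqrt D\,x_j)\big)_{j\le D}.$$
For all $u$ and $s=\pm1$, we have $|u-sT'(u)|\ge|u-s|/3$. The displayed vector therefore has norm at least $\|x-b\|/9$ when $\|x\|\le3$. It has norm at least $2/3$ when $\|x\|>3$.

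Including the decoys, whenever $\|x-b\|\ge1/4$ the average gradient has norm at least
$$\frac m{n-1}\Big(\frac1{36}-\frac1{72}\Big)\ge\frac1{720D}.$$
For small $c'$, (2) then places the output within $1/4$ of $b$ with probability at least $2/3$. The coupling from A.3 gives
$$\mathbb E_{a,b}\langle W_b,\mu(P_Y)\rangle\ge2/3-Qe^{-D/8}.$$

**Incentives.** Pass from $P_Y$ to $P^*$ one coordinate at a time. Let $\mu_{j-1}$ and $\mu_j$ be the output laws before and after the $m$ exchanges for coordinate $j$. With $s=\operatorname{sign}a_j$, Lemma 1(b) gives $\langle X_{j,s},\mu_j-\mu_{j-1}\rangle\le52m\gamma$. Consequently,
$$24\langle W_b,\mu_{j-1}-\mu_j\rangle\le2/D+52m\gamma.$$
Since $mD\le n/4$, the right sides sum to at most $2+13/20<24/9$. Thus
$$\mathbb E_{a,b}\langle W_b,\mu(P^*)\rangle\ge5/9-Qe^{-D/8}.$$

The same holds for $W_a$. But $W_a+W_b\le1$ unless the wells overlap. Hence $10/9-2Qe^{-D/8}\le1+e^{-D/8}$, which gives
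$$2Q+1\ge e^{D/8}/9. \tag{5}$$

It remains to choose $D$. If $\kappa_0/n^2$ exceeds a large absolute constant, part (ii) already gives $Q\ge e^{d/2}/24$. Otherwise $n=\Omega(\sqrt{\kappa_0})$, and we take $D=\lfloor\min\{d,c'\sqrt{\kappa_0}\}\rfloor$. For small $c'$ we have $6D\le n$, so (5) applies whenever $D\ge1$. If $D=0$, then $\kappa_0$ is bounded and (iii) is trivial for small $c$. ∎

## B Proofs of Theorem 2 and Proposition 5

### B.1 Accuracy and Incentives

The function $\Phi_S$ in (1) is $2L$-smooth and satisfies
$$\Phi_S(x)\ge\eta\|x\|-\Delta,\qquad \Phi_S(0)=4\eta^2/L\le\Delta. \tag{6}$$
Write $E(x)=\Phi_S(x)-\min\Phi_S$. Smoothness gives $\|\nabla\Phi_S(x)\|^2\le4LE(x)$. Inserting this into the quadratic upper bound yields
$$\sqrt{E(y)}\le\sqrt{E(x)}+\sqrt L\,\|y-x\|. \tag{7}$$

Let $x_S$ minimize $\Phi_S$ over $\Lambda_J$. It is unique for almost every $z$, and (6) gives $\|x_S\|\le2\Delta/\eta$.

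Applying (7) at a global minimizer gives $E(x_S)\le Lh_J^2=\eta^2/L$. Hence $\|\nabla\Phi_S(x_S)\|\le2\eta$. The last two terms of (1) contribute gradient norm at most $3\eta$. For $|S|\ge n/2$, we conclude that
$$\|\nabla f_S(x_S)\|\le10\eta=\sqrt\varepsilon. \tag{8}$$

Now let $i\in S$ and $S'=S\setminus\{i\}$. Add the inequalities $\Phi_S(x_S)\le\Phi_S(x_{S'})$ and $\Phi_{S'}(x_{S'})\le\Phi_{S'}(x_S)$. Since $\Phi_S-\Phi_{S'}=(F_i-F_i(0))/n$, the result is
$$F_i(x_S)\le F_i(x_{S'}). \tag{9}$$

After the first query, the algorithm retains exactly the clients with $\tilde r_i\ge1/\tau$. A client that throttles either leaves this set unchanged or removes itself. Thus outputting $x_S$ is accurate and exactly strategy-proof. We next show that the algorithm finds $x_S$ at the stated cost.

### B.2 Cost of the Search

The choice of $J$ gives $\Delta\le Lh_0^2<4\Delta$, and so $5h_0\le\Delta/\eta$. Every candidate therefore has norm at most $2\Delta/\eta+5h_0\le3\Delta/\eta$.

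**Lemma 3.** *Suppose all estimates through level $j$ have error at most $Lh_J^2$. Then $K_j$ contains a nearest point of $\Lambda_j$ to $x_S$, and $E\le12Lh_j^2$ on $K_j$.*

*Proof.* Let $y_j$ be such a nearest point. By (7), $E(y_j)\le4Lh_j^2$. Clearly $y_0\in A_0$.

Suppose $y_j\in A_j$. Then
$$\hat\Phi(y_j)\le\min\Phi_S+5Lh_j^2\le\min_{A_j}\hat\Phi+6Lh_j^2,$$
so $y_j\in K_j$. Every $x\in K_j$ satisfies $\Phi_S(x)\le\hat\Phi(y_j)+7Lh_j^2$, which gives $E(x)\le12Lh_j^2$. Finally, $\|y_{j+1}-y_j\|\le\frac32h_j$, so $y_{j+1}\in A_{j+1}$. ∎

In particular $x_S=y_J\in A_J$, so with the exact oracle the algorithm outputs $x_S$.

The next lemma is the source of the exponent $d/2$. Its change of variables is Minty's parametrization [22]. Let $v_d\le(2\pi e/d)^{d/2}$ denote the volume of the unit ball.

**Lemma 4.** *Let $R=82\Delta/\eta$. For $0<\delta\le80\Delta$,*
$$\mathbb E_z\operatorname{vol}\{x:E(x)\le\delta\}\le v_d\,(8\delta R/\eta)^{d/2}.$$

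*Proof.* Let $\mathcal A$ be the set of pairs $(x,z)$ such that $\|z\|\le\eta$ and $x$ is $\delta$-optimal under the tilt $z$. By (6), $\|x\|\le R$ on $\mathcal A$. For any two pairs in $\mathcal A$, adding their near-optimality inequalities gives
$$\langle z-z',x-x'\rangle\ge-2\delta.$$

The map $(x,z)\mapsto(x,u)$ with $u=z+(\eta/R)x$ preserves volume, and $\|u\|\le2\eta$ on $\mathcal A$. Two pairs with the same $u$ satisfy $z-z'=-(\eta/R)(x-x')$. They therefore satisfy $\|x-x'\|^2\le2\delta R/\eta$. By Fubini's theorem,
$$\operatorname{vol}\mathcal A\le v_d(2\eta)^d\cdot v_d(2\delta R/\eta)^{d/2}.$$
Dividing by $v_d\eta^d$ proves the claim. ∎

The lattice cells centered at points of $K_j$ have disjoint interiors, and each has volume $(2h_j/\sqrt d)^d$. Under the hypothesis of Lemma 3, inequality (7) gives $E\le(\sqrt{12}+1)^2Lh_j^2\le20Lh_j^2$ on these cells. By Lemma 4, $|K_j|$ is bounded by a function of $z$ whose mean is at most
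$$v_d\,d^{d/2}(40LR/\eta)^{d/2}\le(C\kappa)^{d/2}.$$

Comparing cell volumes with ball volumes also gives
$$|A_{j+1}|\le C^d|K_j|,\qquad |A_0|\le\big(C\Delta/(\eta h_0)\big)^d\le(C'\kappa)^{d/2}.$$
So, as long as earlier estimates are accurate,
$$|A_j|\le Z_j(z),\qquad\text{where }\ \mathbb EZ_j\le(C\kappa)^{d/2}. \tag{10}$$
There are $J+1=O(\log(2\kappa))$ levels, and each exact evaluation uses at most $n$ queries. This proves Theorem 2(i). ∎

### B.3 Noisy Gradients

Set
$$\beta=\frac{\gamma}{9\max\{1,60\sqrt{G/\varepsilon}\}},\qquad N=\frac{(J+1)(C\kappa)^{d/2}}\beta .$$
If some $|A_j|$ exceeds $N$, the algorithm stops and outputs 0.

Let $w=2h_J/\sqrt d$ be the spacing of $\Lambda_J$. On lattice points in the ball of radius $3\Delta/\eta$, each coordinate takes at most $M=1+6\Delta/(\eta w)$ values. Put
$$\xi=\frac{\beta\eta w}{2d^2M^2}.$$
Then $\xi\le Lh_J^2$ and $\Delta/\xi\le\operatorname{poly}(d,\kappa,1/\beta)$.

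**Isolation.** We use the argument of the isolation lemma [23]. Fix a coordinate $l$ and all entries of $z$ except $z_l$. For each possible value $p$ of $x_l$, minimize $\Phi_S$ over the lattice points in this ball with $x_l=p$. The minimum is affine in $z_l$ with slope $-p$. Two such affine functions differ by at most $2\xi$ only on an interval of length at most $4\xi/w$.

Suppose another lattice point in the ball has value within $2\xi$ of $\Phi_S(x_S)$. It differs from $x_S$ in some coordinate $l$, so $z_l$ lies in one of these intervals. Since $v_{d-1}/v_d\le d/2$, this has probability at most
$$dM^2\cdot\frac{4\xi}w\cdot\frac{v_{d-1}}{v_d\,\eta}\le\beta .$$

**Estimation.** For $u$ uniform on $[0,1]$, the variable $\frac1n\sum_{i\in S}\langle g_i(ux),x\rangle$ is unbiased for the first term of (1). Its second moment is at most $(G+\sigma_\ell^2)\|x\|^2$. Estimate each value by a median of means with
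$$O\Big(\Big(1+\frac{(G+\sigma_\ell^2)\Delta^2}{\eta^2\xi^2}\Big)\log\frac{(J+1)N}\beta\Big)$$
fresh samples. With probability at least $1-\beta$, every estimate has error at most $\xi$.

By (10) and Markov's inequality, the probability of reaching the cap while all estimates are accurate is at most $\beta$. Hence, for every $S$, the output is $x_S$ with probability at least $1-3\beta\ge2/3$. Accuracy follows from (8), and the cap gives the stated cost.

**Incentives.** Couple the runs on $S$ and $S\setminus\{i\}$ using the same $z$. Outside an event of probability at most $6\beta$, (9) shows that client $i$ gains nothing. Both outputs always have norm at most $3\Delta/\eta$. The expected gain is therefore at most
$$6\beta\min\{\operatorname{osc}F_i,\ 60\Delta\sqrt{G/\varepsilon}\}\le\gamma\min\{\Delta,\operatorname{osc}F_i\}.$$
This proves Theorem 2(ii). ∎

### B.4 Convex Losses

Select $S$ by the same deadline and set $z=0$. Run averaged projected SGD on $\Phi_S$ over the ball of radius $2\Delta/\eta$, which contains its minimizer by (6). Let
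$$\delta=\min\{\gamma\Delta/(2n),\ \eta^2/(3L)\}.$$

On a ball of radius $R'$, with stochastic gradients of second moment at most $V$, convex SGD reaches expected error $\delta$ in $O(VR'^2/\delta^2)$ steps [21]. Here $V=O(G+\sigma_\ell^2+\varepsilon)$, which gives the stated cost.

By Markov's inequality, $E(\hat x)\le\eta^2/L$ with probability at least $2/3$. The argument for (8) then gives accuracy. The two inequalities leading to (9) hold in expectation with error $\delta$ each. Throttling therefore gains at most $2n\delta\le\gamma\Delta$.

A nonconstant convex function on $\mathbb R^d$ has infinite oscillation, and a client with constant loss gains nothing. So Definition 2 holds, which proves Proposition 5. ∎

## C Proof of Theorem 3

Take admissible $F,F'$ whose gradients differ by at most $\sigma_g$ everywhere. Give $F$ to client 1 and $F'$ to all others. Let client 1 have speed 1, client 2 speed $1/\Gamma$, and the rest speed $1/\Gamma^2$. The output has law $\nu(F)$. If client 1 throttles to $1/\Gamma^2$, the law becomes $\nu(F')$. Hence
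$$\langle F,\nu(F)\rangle\le\langle F,\nu(F')\rangle. \tag{11}$$

We extend (11) to all pairs by the standard local-to-global argument [24]. The admissible class is convex. Given any $F,F'$ in it, put
$$F^{(j)}=F+\tfrac jK(F'-F),\qquad \nu_j=\nu(F^{(j)}),$$
where $K\ge2\sqrt G/\sigma_g$ is an integer. Applying (11) in both directions gives
$$\langle F^{(j)},\nu_j-\nu_{j+1}\rangle\le0\le\langle F^{(j+1)},\nu_j-\nu_{j+1}\rangle.$$
Subtracting shows that $\langle F'-F,\nu_j-\nu_{j+1}\rangle\ge0$. Since $F=F^{(j)}-\frac jK(F'-F)$, it follows that $\langle F,\nu_j-\nu_{j+1}\rangle\le0$. Summing over $j$ proves the first claim.

For the second claim, let $\theta=2\sqrt\varepsilon$ and $\rho=\theta/L$. Draw $b$ uniformly from the ball of radius $\Delta/\theta$. The function
$$F'(x)=\theta\sqrt{\rho^2+\|x-b\|^2}$$
is admissible, and all its $\varepsilon$-stationary points lie within $\rho$ of $b$. For small $\lambda>0$, the function $F=-\lambda W_b$ is also admissible. The first claim gives
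$$\langle W_b,\nu(F)\rangle\ge\langle W_b,\nu(F')\rangle\ge2/3 .$$

At the speeds above, couple the run in which every client holds $F$ with the run in which every client holds zero. The first run outputs a point in the well only if a query or the output of the second run lies in the well. The second run is independent of $b$. Therefore
$$2/3\le(Q+1)(2\rho\theta/\Delta)^d=(Q+1)(8/\kappa)^d. \qquad ∎$$

## D Proof of Theorem 4

Consider 3-CNF formulas on $p$ variables, padded so that $p$ is a square. Let $d=p+1$ and $\rho=1/(8\sqrt p)$, and use the functions of A.2. For an assignment $u\in\{\pm1\}^p$ and a formula $\varphi$, define
$$y^\pm(u)=\Big(\pm\frac12,\ \frac u{2\sqrt p}\Big),\qquad W^\pm_\varphi=\sum_{u\text{ satisfies }\varphi}W_{y^\pm(u)}.$$

All these wells are disjoint. The signs of the last $p$ coordinates of a point in a well recover its assignment. Thus $W^\pm_\varphi$ and its gradient can be evaluated in polynomial time, by rounding to signs and checking $\varphi$.

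Let $u$ satisfy $\varphi$ and let $u'$ satisfy $\varphi'$. Give the three clients the losses
$$H,\qquad X=V_{y^+(u')}-24W^-_\varphi,\qquad Y=V_{y^-(u)}-24W^+_{\varphi'}.$$
They are admissible with $\Delta=26$ and $L=G=O(p)$, and (3) holds. Take $\varepsilon=1/40$, so that $\kappa=O(p)$.

When the third client is silent, the input is determined by $(\varphi,u')$. Let $q_1(\varphi,u')$ be the probability that the rounded output satisfies $\varphi$. By Lemma 2, every $\varepsilon$-stationary point of $(H+X)/2$ lies in a well of $W^-_\varphi$ or within $\rho$ of $y^+(u')$. In the second case, $W^+_{\varphi'}=1$ there. The silent client's expected loss is therefore at most
$$-15+24q_1(\varphi,u').$$

Define $q_2(\varphi',u)$ in the same way for the run in which the second client is silent. The two incentive constraints and (3) give
$$-26\le-30+24\big(q_1(\varphi,u')+q_2(\varphi',u)\big)+52/60.$$
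So at least one of these two probabilities is at least $1/16$.

We finish with Ko's tournament argument [25]. Fix one satisfying assignment $w(\varphi)$ for each satisfiable formula. Say that $\varphi'$ *helps* $\varphi$ if
$$\max\{q_1(\varphi,w(\varphi')),\ q_2(\varphi,w(\varphi'))\}\ge1/16.$$
Of any two satisfiable formulas, possibly equal, one helps the other. Every nonempty set of such formulas therefore has a member that helps at least half of the set. There are $2^{O(p^3)}$ formulas, so greedy selection gives $O(p^3)$ formulas that together help every satisfiable one.

Use their satisfying assignments as advice. On input $\varphi$, simulate both two-client runs with each advice assignment, round the outputs, and accept if any of them satisfies $\varphi$. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/16$.

After $O(p^3)$ repetitions, the failure probability is less than the reciprocal of the number of formulas. Some fixed choice of coins then works for every input on $p$ variables. Hence 3-SAT has polynomial-size circuits. ∎
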